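# SUFFICIENCY, UNIQUENESS AND SYMMETRY BREAKING IN LAGRANGE'S CLAMPED COLUMN PROBLEM

Claude

*Autonomous unpublished manuscript*

We consider maximization of the buckling load of a clamped-clamped column of given volume whose cross-sectional area lies between two positive bounds. For every log-concave $C^2$ stiffness law with positive derivative, including all positive powers, the known first-order optimality condition is shown to have exactly one solution. The condition is therefore sufficient for global optimality. As an application we prove, in the Euler–Bernoulli model, that the strongest solid clamped column with similar cross-sections and no prescribed bounds ceases to be even locally optimal when the aspect ratio of its sections may vary.

## 1. INTRODUCTION

Lagrange's problem asks for the strongest column of given length and volume. Keller [9] treated hinged ends, and Tadjbakhsh and Keller [14] treated clamped ends under the assumption that all cross-sections are similar and similarly oriented. Olhoff and Rasmussen [12] found that the clamped-clamped design of [14] is not optimal, and computed a design with a double first eigenvalue. Masur [11] and Seyranian [13] integrated its optimality equations. For stiffness $\sigma^p$, with the area $\sigma$ between two positive bounds, Cox and Overton [3] proved existence and a necessary condition that allows for the double eigenvalue. Liu and Rubio [10] obtained this condition from an abstract theorem.

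A necessary condition leaves open whether the designs computed from it are the strongest ones. For $p\le1$ the load is concave in $\sigma$, which settles the question (see also [4] for this range). That argument does not apply to solid columns, for which $p=2$ or $3$. Barnes [1] gave sufficient conditions for problems with bounds, following [9] and [14]. Egorov [5], [6], [7] proved existence and uniqueness theorems for the optimal column without bounds. We know of no earlier proof that the condition of [3] and [10] is sufficient for $p>1$, or that the optimum under arbitrary bounds is unique.

The purpose of this paper is to prove both statements under hypothesis (H) below (Theorem 2.1). We then show that the assumption of similar sections loses strength: the Olhoff–Rasmussen column ($p=2$, no bounds) is beaten by nearby columns whose sections have varying aspect ratio (Theorem 3.1). Design against buckling in two planes has been studied before (see [2]), but we have not found this result in the literature.

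Let $\Omega=(-\ell,\ell)$, $0<\alpha<\beta<\infty$ and $2\ell\alpha<V<2\ell\beta$. Integrals without limits are over $\Omega$. Put
$$U_{ad}=\{\sigma\in L^\infty(\Omega):\alpha\le\sigma\le\beta\},\qquad G=\Big\{\sigma:\int\sigma=V\Big\}.$$
We assume that the stiffness law $I$ satisfies
$$I\in C^2[\alpha,\beta],\qquad I>0,\qquad I'>0,\qquad(\log I)''\le0.\tag{H}$$
This holds for $I(\sigma)=\sigma^p$ with any $p>0$. The problem is
$$\sup_{\sigma\in U_{ad}\cap G}\lambda(\sigma),\qquad \lambda(\sigma)=\inf_{0\ne z\in H_0^2(\Omega)}\frac{\int I(\sigma)z''^2}{\int z'^2}.\tag{LP}$$
We call $\sigma\in U_{ad}\cap G$ *stationary* if there are first eigenfunctions $z_i$ and a positive semidefinite matrix $(d_{ij})$ such that
$$\int\Big[I'(\sigma)\sum_{i,j}d_{ij}z_i''z_j''-1\Big](\eta-\sigma)\le0\quad\text{for all }\eta\in U_{ad}.\tag{OC}$$
For power laws this is the condition of [3] and of [10, Proposition 3.1], with positive constants absorbed into $(d_{ij})$. The eigenvalue may be simple or double.

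## 2. SUFFICIENCY OF THE OPTIMALITY CONDITION

Four lemmas precede the main result. The first restates the eigenvalue problem in terms of bending moments.

Let $q>0$ be bounded and bounded away from zero. Let $\Lambda(q)=\Lambda_1\le\Lambda_2\le\cdots$ be the eigenvalues of $\int z''^2/q$ relative to $\int z'^2$ on $H_0^2$. Write $P_qm$ for $m$ minus its $L^2(q\,dx)$-projection onto the affine functions, and put
$$\mathcal E(m)=\int|m'|^2-\frac{|m(\ell)-m(-\ell)|^2}{2\ell},\qquad \mathcal S=\{m\in H^1_0:\mathcal E(m)\le1\}.$$
Adding an affine function to $m$ does not change $\mathcal E(m)$. The set $\mathcal S$ is compact in $C[-\ell,\ell]$.

**Lemma 2.1.** (i) $1/\Lambda(q)=\max_{m\in\mathcal S}\int q(P_qm)^2$. In particular $\mathcal E(m)\ge\Lambda(q)\int qm^2$ whenever $m\in H^1$ and $P_qm=m$.

(ii) The map $z\mapsto m=z''/q$ takes the eigenspace of an eigenvalue $\lambda$ bijectively onto the solutions of $m''+\lambda qm=0$ satisfying
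$$m'(-\ell)=m'(\ell)=\frac{m(\ell)-m(-\ell)}{2\ell}.\tag{2.1}$$
These solutions satisfy $P_qm=m$. For $\lambda=\Lambda(q)$ we call them *first moments*.

(iii) If $\nu_1<\nu_2<\cdots$ are the Dirichlet eigenvalues of $-(u'/q)'$, then $\nu_j\le\Lambda_j\le\nu_{j+1}$.

**Proof.** For $z\in H_0^2$ we have $\|z'\|_2=\max_{m\in\mathcal S}\int mz''$. The functions $z''$ fill the orthogonal complement of the affine functions in $L^2$. Hence the supremum of $\int mz''$ under $\int z''^2/q\le1$ is $(\int q(P_qm)^2)^{1/2}$, and exchanging suprema gives (i).

The eigenvalue equation says that $m+\lambda z$ is affine, which gives (ii). The substitution $u=z'$ turns the problem into the Dirichlet problem with the single constraint $\int u=0$, which gives (iii). □

We use the compliance $y=1/I(\sigma)$ as design variable. It takes values in $Y=[1/I(\beta),1/I(\alpha)]$, and $\sigma=c(y)$ with $c(t)=I^{-1}(1/t)$. By (H), the function $-tc'(t)=(I/I')(c(t))$ is nonincreasing, so
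$$tc''(t)\ge-c'(t)>0.\tag{2.2}$$
Diagonalize $(d_{ij})$ and use $c'=-I^2/I'$. Then (OC) says that there is a vector $M=(m_1,\dots,m_n)$ of linearly independent first moments such that
$$y(x)\text{ minimizes }t|M(x)|^2+c(t)\text{ over }t\in Y,\quad\text{for a.e. }x.\tag{2.3}$$
Here $n\le2$ by Lemma 2.1(ii), and $n\ge1$ because $\sigma\not\equiv\alpha$.

Fix a stationary design, with load $\lambda$. Define
$$W(N)=\lambda\min_{t\in Y}\big(t|N|^2+c(t)\big),\qquad N\in\mathbb R^n,$$
and let $Q(|N|)/\lambda$ be the minimizing $t$. Then $\nabla W(N)=2Q(|N|)N$. The function $Q$ is positive and Lipschitz. It is constant near $0$ and $\infty$, and $C^1$ except at two radii. Between these radii the minimizer solves $r^2=-c'(t)$, so (2.2) gives
$$0\le\gamma(r):=-rQ'(r)/Q(r)\le2.\tag{2.4}$$
With $r=|M|$, $v=|M'|$ and $q=\lambda y=Q(r)$, we have $\Lambda(q)=1$ and
$$M''+Q(r)M=0,\qquad v^2+W(M)=\text{const}.\tag{2.5}$$
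Thus $M$ is an orbit in a central force field. For power laws, these are the equations integrated in [11] and [13]. Since $W$ increases strictly with $r$, (2.1) and (2.5) give $r(-\ell)=r(\ell)$.

We need some facts about noncircular planar orbits of (2.5) under (2.4). Let $\perp$ denote rotation by $\pi/2$, and suppose that the constant $J=M^\perp\cdot M'$ is positive. Let $\chi$ and $\psi$ be the angles of $M$ and $M'$, measured from $M(0)$. Put
$$D=M\cdot M',\qquad\varphi=\arctan(D/J),\qquad k=qr^2/v^2,\qquad w=qr^4/J^2.$$
Then $J=rv\cos\varphi$, $\psi=\chi+\pi/2-\varphi$, and
$$\chi'=J/r^2,\qquad\psi'=k\chi',\qquad\varphi'=(1-k)\chi',\qquad D'=v^2(1-k).\tag{2.6}$$
The radius oscillates periodically between a minimum $r_-$ and a maximum $r_+$. These are attained at the *apsides*, which are simple zeros of $D$. The corresponding values of $k$ satisfy $k_-<1<k_+$.

Between consecutive apsides, $\chi$ and $\psi$ increase by the same angle $\Theta$. Let a dot denote $d/d\chi$. Differentiating the identities
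$$(r^{-1})^{\cdot\cdot}+r^{-1}=qr^3/J^2,\qquad(r^{-2})^{\cdot\cdot}+4r^{-2}=2(v^2+qr^2)/J^2$$
shows that $u_1=(r^{-1})^{\cdot}$ and $u_2=(r^{-2})^{\cdot}$ satisfy
$$\ddot u_1+(1+(3-\gamma)w)u_1=0,\qquad\ddot u_2+(4-\gamma w)u_2=0.\tag{2.7}$$
Both functions vanish exactly at the apsides. Sturm comparison gives
$$\pi/2\le\Theta<\pi,\tag{2.8}$$
and the first inequality is strict if $\gamma>0$.

Below, a subscript $\ell$ denotes evaluation at $x=\ell$.

**Lemma 2.2.** Let $n=2$. After an orthogonal transformation, $J>0$, $m_1$ is odd, $m_2$ is even and $M'(\ell)=(v_\ell,0)$. The angle $\theta=\varphi(\ell)$ lies in $(0,\pi/2)$, and
$$m_1(\ell)=\ell v_\ell=r_\ell\sin\theta,\qquad D_\ell=\ell v_\ell^2,\qquad\chi(\ell)=\pi+\theta.\tag{2.9}$$
Moreover $r(0)=r_+$, and $(0,\ell]$ contains exactly one apsis $x_-$, where $r=r_-$.

**Proof.** Linear independence gives $J\ne0$. Arrange that $J>0$ and $M'(\pm\ell)=(v_\ell,0)$. By (2.1) and $r(-\ell)=r(\ell)$ we have $m_1(\pm\ell)=\pm\ell v_\ell$ and $m_2(-\ell)=m_2(\ell)$. Uniqueness for (2.5) gives the parities. Thus $0$ is an apsis, and the orbit is noncircular because $D_\ell=\ell v_\ell^2>0$.

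Over $\Omega$ the angle $\psi$ increases by $2\pi j$ for some integer $j\ge1$. The function $u=m_2'$ solves $-(u'/q)'=u$, vanishes at $\pm\ell$ and has $2j$ nodal intervals. Hence $\nu_{2j}=1=\Lambda(q)\le\nu_2$, so $j=1$. Therefore $\psi$ increases by $\pi$ on $[0,\ell]$, and (2.9) follows. The last assertion follows from (2.8) and $D_\ell>0$. □

The boundary conditions also force the orbit to be far from circular.

**Lemma 2.3.** Let $n=2$, $\bar\varphi=\max|\varphi|$ and $H(\varphi)=\varphi+\cot\varphi$. Then $k_\ell>1$ and
$$H(\bar\varphi)\Big(\frac2{1-k_-}+\frac1{k_+-1}\Big)<\frac{3\pi}2.\tag{2.10}$$

**Proof.** Let $\tau=2x_--\ell\in(0,x_-)$, so that $r(\tau)=r_\ell$ and $D(\tau)=-D_\ell$. On $[0,\tau]$ we have $v\le v_\ell$. Since $r^2Q(r)$ is nondecreasing, on $[\tau,\ell]$ we have $v^2=D'+qr^2\le D'+k_\ell v_\ell^2$.

The arc $M([0,\ell])$ sweeps an angle greater than $\pi$, so its length is at least $r_++r_\ell$. Consequently
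$$4r_\ell^2\le\ell\int_0^\ell v^2\le\ell^2v_\ell^2\big(2+\max(1,k_\ell)\big).$$
By (2.9), this gives $k_\ell+2\ge4/\sin^2\theta$. In particular $k_\ell>1$.

As functions of $r$,
$$r\frac{dk}{dr}=(2-\gamma)k+2k^2\in[2k^2,\,2k+2k^2],\qquad r\frac{d}{dr}\log\cos\varphi=k-1.$$
Thus $k$ increases with $r$, and $|\varphi|=\bar\varphi$ exactly where $k=1$. Integration from $k=1$ gives
$$\log\frac{(1+k)^2}{4k}\le\log\frac{\cos^2\varphi}{\cos^2\bar\varphi}\le\log k+\frac1k-1.$$
At $x=\ell$ the left inequality yields
$$\cos^2\bar\varphi\le\frac{4\cos^2\theta}{k_\ell+2}\le\sin^2\theta\cos^2\theta\le\frac14.$$
At the apsides the right inequality now yields $\log k_\pm+1/k_\pm-1\ge\log4$, whence $k_-<3/11$ and $k_+>9$. Also $H(\bar\varphi)\le H(\pi/3)<13/8$. The left side of (2.10) is therefore less than $\frac{13}8\cdot\frac{23}8<\frac{3\pi}2$. □

The orbit $M$ is a critical point of $\mathcal A(N)=\mathcal E(N)-\int W(N)$ on $H^1(\Omega;\mathbb R^n)$. It meets the two exceptional radii only finitely often. For $n=1$ this holds because $m_1'$ has only simple zeros. By dominated convergence,
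$$\mathcal A(M+\xi)=\mathcal A(M)+\mathcal B(\xi)+o(\|\xi\|_\infty^2),\tag{2.11}$$
where
$$\mathcal B(\xi)=\mathcal E(\xi)-\int q|\xi|^2+\int\gamma q\,\frac{(\xi\cdot M)^2}{r^2}.$$
We call the solutions of $\xi''+q\xi=\gamma q(\xi\cdot M)M/r^2$ *Jacobi fields*. They include $M'$ and, if $n=2$, also $M^\perp$. The next proof uses broken Jacobi fields, as in Morse's index theorem.

**Lemma 2.4.** The form $\mathcal B$ is negative definite on a subspace of dimension $2n$.

**Proof.** Let $B$ be the self-adjoint operator representing $\mathcal B$ on $H^1$. Elements of $\ker B$ are $C^1$ and satisfy (2.1). We shall use the following observation:

(∗) If $\mathcal B\le0$ on a subspace $\Xi$ with $\Xi\cap\ker B=\{0\}$, then $\mathcal B$ is negative definite on $(1-\varepsilon B)\Xi$ for small $\varepsilon>0$.

Indeed, $\mathcal B(\xi-\varepsilon B\xi)\le-\varepsilon(2-\varepsilon\|B\|)\|B\xi\|^2$ for $\xi\in\Xi$.

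*The case $n=1$.* The function $m=m_1$ is $q$-orthogonal to the affine functions, so it changes sign at least twice. Hence $m'$ has a simple interior zero. As $m'(-\ell)=m'(\ell)$, it has another zero in $[-\ell,\ell]$. Let $X=m'$ between these two zeros and $X=0$ elsewhere. Integration by parts gives
$$\mathcal B(X)=\mathcal B(X,m')=0,\qquad\mathcal B(m')=-2\ell q_\ell\,m'(\ell)^2\le0.$$
A combination of $X$ and $m'$ is $C^1$ only if it is a multiple of $m'$. If $m'$ satisfied (2.1), then $m(\pm\ell)=0$, hence $m'(\pm\ell)=0$ and $m\equiv0$. So (∗) applies to the span of $X$ and $m'$.

*The case $n=2$.* Let $S_+$ consist of the fields with $\xi_1$ odd and $\xi_2$ even, and let $S_-$ consist of those with the opposite parities. These spaces are $B$-invariant and $\mathcal B$-orthogonal, so it suffices to find a negative plane in each. We describe fields by their restrictions to $[0,\ell]$. Put
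$$\mathcal B_0(\xi)=\int_0^\ell\big(|\xi'|^2-q|\xi|^2+\gamma q(\xi\cdot M)^2/r^2\big).$$
Then $\mathcal B/2$ equals $\mathcal B_0-\xi_1(\ell)^2/\ell$ on $S_+$ and $\mathcal B_0-\xi_2(\ell)^2/\ell$ on $S_-$.

Call a continuous field *broken* if it is a constant linear combination of $M'$ and $M^\perp$ on each of $[0,x_-]$ and $[x_-,\ell]$. At an apsis such a field is parallel to $M^\perp$, while its one-sided derivatives are parallel to $M$. Thus only the boundary term at $\ell$ survives integration by parts. If $X,\tilde X$ are broken and $X=gM'+fM^\perp$ near $\ell$, then
$$\mathcal B_0(X,\tilde X)=(X'\cdot\tilde X)(\ell),\qquad\mathcal B_0(X)=D_\ell(f^2-q_\ell g^2).\tag{2.12}$$
Since $M'=Jr^{-2}M^\perp$ at the apsides, the fields
$$X_+=M'-Jr_+^{-2}M^\perp,\qquad X_-=(M'-Jr_-^{-2}M^\perp)\,1_{[x_-,\ell]}$$
are broken and vanish at $0$.

In $S_-$, consider the span of $M'$ and $X_-$. By (2.9) and (2.12), $\mathcal B/2=-q_\ell D_\ell g^2\le0$ there. Equality holds only for multiples of $X_--M'$, whose derivative jumps at $x_-$. Thus (∗) gives a negative plane in $S_-$.

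In $S_+$, every pair $(g,f)$ is realized near $\ell$ by a combination $X_{g,f}$ of $X_+$ and $X_-$. We also use the Jacobi field $Z\in S_+$ with
$$Z(0)=\frac{M(0)}{J(1-k_+)},\qquad Z'(0)=-\frac{k_+M'(0)}{J(1-k_+)}.$$
Its constant Wronskians with $M'$ and $M^\perp$ are
$$Z'\cdot M'-Z\cdot M''=0,\qquad Z'\cdot M^\perp-Z\cdot M'^\perp=1.\tag{2.13}$$
Away from the apsides, write $Z=\hat gM'+\hat fM^\perp$. Then (2.13) reads $v^2\hat g'+J\hat f'=0$ and $J\hat g'+r^2\hat f'=1$. Hence
$$\hat f'=v^2/D^2,\qquad J\hat f'=\chi'/\sin^2\varphi.$$
We claim that
$$\hat f(\ell)>-1/D_\ell.\tag{2.14}$$

The function $h=Z\cdot M'^\perp=\hat fD$ is even and $C^1$, and $h'D-hD'=v^2$. So $h=-1/(1-k_\pm)$ at the respective apsides. Put
$$F=J\hat f-\chi,\qquad F_\pm=F+\frac{H(\varphi)}{1-k_\pm}.$$
The singular terms in $F_\pm$ combine to $J\big(h+1/(1-k_\pm)\big)/D$. Thus $F_-$ extends continuously across $x_-$. Since $h'(0)=0$, we also have $F_+(0+)=0$. By (2.6),
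$$F'=\chi'\cot^2\varphi\ge0,\qquad F_\pm'=\chi'\cot^2\varphi\;\frac{k-k_\pm}{1-k_\pm}\ge0.$$
As $k_\ell>1$, there are points $0<x_1<x_-<x_2<\ell$ with $\varphi(x_1)=-\bar\varphi$ and $\varphi(x_2)=\bar\varphi$. Use the monotonicity of $F_+$ on $(0,x_1]$, of $F_-$ on $[x_1,x_2]$ and of $F$ on $[x_2,\ell]$. With Lemma 2.3, this gives
$$F(\ell)\ge-\frac{H(\bar\varphi)}{k_+-1}-\frac{2H(\bar\varphi)}{1-k_-}>-\frac{3\pi}2.$$
Therefore $J\hat f(\ell)>\theta-\pi/2>-\cot\theta=-J/D_\ell$, which is (2.14).

Finally, $Z_0=Z-X_{\hat g(\ell),\hat f(\ell)}$ vanishes at $\ell$, and $\mathcal B_0(Z,\xi)=(Z'\cdot\xi)(\ell)$ for $\xi\in S_+$. From (2.12) and (2.13),
$$\mathcal B_0(Z_0,X_{g,f})=f,\qquad\mathcal B_0(Z_0)=-\hat f(\ell).$$
The fields $X_{1,0}$ and $Z_0-X_{0,1/D_\ell}$ are therefore $\mathcal B_0$-orthogonal. The values of $\mathcal B_0$ on them are $-q_\ell D_\ell$ and $-\hat f(\ell)-1/D_\ell$, both negative. Since $\mathcal B\le2\mathcal B_0$ on $S_+$, they span a negative plane. □

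We can now state the main result. Let
$$K=\Big\{y\in L^\infty(\Omega):y(x)\in Y\text{ a.e.},\ \int c(y)\le V\Big\},\qquad\mu(y;y_0)=\max_{m\in\mathcal S}\int y\,(P_{y_0}m)^2.$$

**Theorem 2.1.** Assume (H), $0<\alpha<\beta<\infty$ and $2\ell\alpha<V<2\ell\beta$.

(i) Exactly one design $\sigma^*\in U_{ad}\cap G$ satisfies (OC). It is the unique solution of (LP), it is even, and (LP) has no other local maximizer in $L^\infty$.

(ii) For every $y_0\in K$, the convex function $\mu(\cdot\,;y_0)$ has a unique minimizer $Ty_0$ on $K$. The designs $c(T^jy_0)$ converge to $\sigma^*$ in $L^2$.

**Proof.** The idea is to show that every stationary design is a strict local maximizer, and then to exclude a second one by a mountain pass argument. The first step adjusts test functions to meet orthogonality conditions, in the spirit of Hersch [8]. The map $T$ is a standard majorization–minimization step.

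Give $K$ the weak $L^2$ topology. It is then compact, metrizable and convex, and $\mu(\cdot\,;\cdot)$ is jointly continuous. By Lemma 2.1,
$$\mu(y):=1/\Lambda(y)=\mu(y;y)\le\mu(y;y_0).\tag{2.15}$$

*Step 1. A stationary $y$ is a strict local minimizer of $\mu$ on $K$.* Let $\Xi$ be the subspace given by Lemma 2.4. The map $\xi\mapsto(\int y\xi,\int xy\xi)$ from $\Xi$ to $\mathbb R^{2n}$ is injective, since Lemma 2.1(i) gives $\mathcal B\ge0$ on its kernel. It is therefore invertible. So for $\tilde y$ weakly close to $y$ there is a small $\xi\in\Xi$ such that $N=M+\xi$ satisfies $P_{\tilde y}N=N$.

Suppose that $\Lambda(\tilde y)\ge\lambda$. The definition of $W$, Lemma 2.1(i) and (2.11) give
$$\lambda V\ge\lambda\int c(\tilde y)\ge\int W(N)-\lambda\int\tilde y|N|^2\ge-\mathcal A(N)\ge-\mathcal A(M)=\lambda V.$$
Equality holds throughout. The last inequality then forces $\xi=0$, and the second forces $\tilde y=y$.

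*Step 2. The map $T$ is well defined and continuous.* Suppose that a minimizer $y$ of $\mu(\cdot\,;y_0)$ has $\int c(y)<V$. For small $t>0$, the function $\tilde y=(1-t)y+t\min Y$ lies in $K$. It satisfies $\tilde y\le y$, strictly on a set of positive measure, because $V<2\ell\beta$.

Let $u=P_{y_0}m$ attain $\tilde\mu=\mu(\tilde y;y_0)$. Its Euler equation is $\tilde\mu u''+\tilde yu=y_0l$ with $l$ affine. If $u$ vanished on a set of positive measure, then $u'=u''=0$ a.e. on that set, so $l=0$ and $u\equiv0$. Hence $\tilde\mu=\int\tilde yu^2<\int yu^2\le\mu(y;y_0)$, a contradiction.

All minimizers thus have $\int c(y)=V$, and strict convexity of $c$ gives uniqueness. Compactness gives continuity of $T$. By (2.15),
$$\mu(Ty)<\mu(y)\quad\text{unless }Ty=y.\tag{2.16}$$

*Step 3. The fixed points of $T$ are the stationary designs.* Let $Ty=y$. The formula for the directional derivative of a maximum gives $\max_m\int(\tilde y-y)m^2\ge0$ for every $\tilde y\in K$. Here $m$ runs over the first moments with $\mathcal E(m)=1$. By the minimax theorem, one convex combination $|M|^2$ of these squares satisfies $\int(\tilde y-y)|M|^2\ge0$ for all $\tilde y\in K$.

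Slater's condition holds because $V>2\ell\alpha$. So $y(x)$ minimizes $t|M(x)|^2+\nu c(t)$ over $Y$ for some multiplier $\nu\ge0$. Since $M\ne0$ a.e. and $y\not\equiv\min Y$, we have $\nu>0$. Rescaling $M$ gives (2.3).

Conversely, let $y$ be a local minimizer of $\mu$ on $K$, even just in the $L^\infty$ norm. By (2.15) it locally minimizes the convex function $\mu(\cdot\,;y)$, so $Ty=y$. By Step 1 this applies to all stationary designs. It also applies to all local maximizers of (LP), since a small volume deficit can be filled by mixing $\sigma$ with $\beta$, which does not lower the load.

*Step 4. Uniqueness.* A global minimizer of $\mu$ exists and is a fixed point. Suppose that $y_1\ne y_2$ are fixed points. Let $\bar\mu$ be the infimum of $\max_C\mu$ over compact connected sets $C\subset K$ containing both. It is attained: take for $C$ the intersection, over $t>\bar\mu$, of the components of $\{\mu\le t\}$ containing them.

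The set $T(C)$ is also compact and connected, and it contains both points. Hence some $y\in C$ has $\mu(Ty)\ge\bar\mu\ge\mu(y)$. By (2.16), $y$ is fixed and $\mu(y)=\bar\mu$. By Steps 3 and 1, $y$ is then isolated in $C$, which is impossible. This proves (i), with evenness following from uniqueness.

The values $\mu(T^jy_0)$ decrease, so every weak limit point of $T^jy_0$ is fixed by (2.16). Thus the sequence converges weakly to $1/I(\sigma^*)$. Since $\int c(T^jy_0)=V$ for $j\ge1$ and $\min c''>0$, it converges strongly. □

**Remark 2.1.** The proof requires no knowledge of where the bounds are active, or of whether the optimum has one mode or two. It is essential that the $z_i$ in (OC) belong to the *first* eigenvalue. This is the requirement that the clamped design of [14] fails.

## 3. APPLICATIONS TO THE SOLID COLUMN

From now on $I(\sigma)=\sigma^2$, and no bounds are prescribed. The existence and uniqueness in the next proposition are known (see [5], [7]), and the design is that of [11], [12], [13]. We derive them from Theorem 2.1 because we also need a bound on $\theta$.

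**Proposition 3.1.** Among designs of volume $V$ that are bounded and bounded away from zero, $\lambda$ has a unique maximizer $\sigma_*$. It also maximizes $\lambda$ among all bounded $\sigma\ge0$ of volume $V$. Up to scaling of length and volume, $\sigma_*=r^{2/3}$, where $M$ is an orbit as in Lemma 2.2 with $Q(r)=r^{-4/3}$ and $\theta<\pi/4$.

**Proof.** For $0<J\le1$, solve $M''=-r^{-4/3}M$ with $M(0)=(0,1)$ and $M'(0)=(-J,0)$. Then $\gamma=4/3$, $r\le1$ and $v^2=J^2+3(1-r^{2/3})$.

Let $J<1$. In the variable $t=r^{-2/3}$, the function $tr'^2$ is a quartic without cubic or quadratic terms. Rescale $t$ so that its positive roots are $1\pm e$. The remaining factor is then $t^2+2t+3+e^2$, and
$$\Theta=\frac32\int_0^\pi\Psi(1+e\cos u)\,du,\qquad\Psi(t)=\frac{t}{\sqrt{t^2+2t+3+e^2}}.$$
The derivative $\Psi'=(t+3+e^2)(t^2+2t+3+e^2)^{-3/2}$ decreases for $t>0$. Jensen's inequality gives $\Theta\le3\pi/(2\sqrt6)<5\pi/8$. With (2.8), we obtain $0<\delta:=2\Theta-\pi<\pi/4$.

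Let $\ell=\ell(J)$ be the time at which $\psi$ has increased by $\pi$. It is continuous on $(0,1]$. Since $q\ge1$, Sturm comparison for $m_2'$ gives $\ell\le\pi$. For $J<1$ we have $x_-<\ell<2x_-$ and
$$\delta=\theta+\chi(2x_-)-\chi(\ell),\qquad\text{so}\qquad0<\theta<\pi/4.\tag{3.1}$$
Condition (2.1) is equivalent to $D_\ell/v_\ell^2=\ell$. The left side is zero for $J=1$. We show that it tends to infinity as $J\to0$.

In this limit $r_-\sim J/\sqrt3$, so $w_-=r_-^{8/3}/J^2$ is of order $J^{2/3}$. Integrating $(r^{-1})^{\cdot\cdot}+r^{-1}\ge w_-/r_-$ from $r=r_-$ to $r=1$ gives
$$r_-\ge\cos\Theta+w_-(1-\cos\Theta).$$
Hence $\sin(\delta/2)\ge w_--r_-$, and $\delta/J\to\infty$.

On $[\ell,2x_-]$ the component of $M'$ along $M'(2x_-)$ increases, so $v_\ell\cos\delta\le J$. Thus $r_\ell\to1$ and $k_\ell\to\infty$. By (2.6), $\chi(2x_-)-\chi(\ell)\le\delta/k_\ell$, so $\theta\sim\delta$ by (3.1). Therefore
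$$D_\ell/v_\ell^2=r_\ell^2\sin\theta\cos\theta/J\to\infty.$$

For some $J<1$, then, $M$ satisfies (2.1), and $1$ is a double eigenvalue for $q=r^{-4/3}$. Since $m_2'$ has two nodal intervals, $\nu_2=1$. Lemma 2.1(iii) gives $\Lambda_3>1$, and so $\Lambda(q)=1$.

The design $\sigma_*=r^{2/3}$ satisfies (OC) with moments $M/\sqrt2$, for all sufficiently wide bounds. Theorem 2.1 gives its optimality and uniqueness. For bounded $\sigma\ge0$, use $\lambda(\sigma)\le\lambda(\sigma+\varepsilon)$ and homogeneity. □

Rescale this orbit by $M\mapsto tM(t^{-2/3}x)$ so that $r_\ell=1$. The next lemma supplies the perturbation that improves $\sigma_*$.

**Lemma 3.1.** For some constant $\kappa\in(0,2)$ there is a nonzero solution of
$$\ddot a+(4-\kappa w)a=0,\qquad a(0)=0,\qquad\dot a(\pi+\theta)=2\cot(2\theta)\,a(\pi+\theta).\tag{3.2}$$

**Proof.** Consider $-d^2/d\chi^2+\kappa w-4$ on $(0,\pi+\theta)$ with these boundary conditions. For $\kappa=0$, the function $\sin2\chi$ is in the kernel and has two interior zeros. The second eigenvalue is therefore negative. By continuity, it suffices to show that for $\kappa=2$ the quadratic form is positive definite on the hyperplane $a(\Theta)=0$.

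On $(0,\Theta)$ this follows from (2.7), since $u_2$ is a positive Dirichlet solution for $\kappa=4/3$. On $(\Theta,\pi+\theta)$, take the solution $a$ for $\kappa=2$ that satisfies the right boundary condition and equals $1$ there. By Sturm's theory it suffices to prove that $a>0$ on $[\Theta,\pi+\theta]$.

We first bound $\ell$ and $J$. On $[0,\ell]$ the function $m_2$ decreases from $r_+\ge1$ to $-\cos\theta$. Its derivative vanishes at both ends, and $|m_2''|\le|m_2|^{-1/3}$. Passing between an extremum of modulus $b$ and zero therefore takes time at least
$$\int_0^b\frac{dm}{\sqrt{3(b^{2/3}-m^{2/3})}}=\frac{\sqrt3\,\pi}4b^{2/3}.$$
Hence $\ell\ge\frac{\sqrt3\pi}4(1+2^{-1/3})$. By (2.9),
$$1/\ell<0.41,\qquad J^2=\frac{\sin^2\theta\cos^2\theta}{\ell^2}<0.043,\qquad r'_\ell=\frac{\sin^2\theta}\ell.\tag{3.3}$$

As a function of $x$, $\rho=ra$ satisfies
$$\rho''=(q-3J^2r^{-4})\rho,\qquad\rho(\ell)=1,\qquad\rho'(\ell)=\cos^2\theta/\ell,$$
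whereas $r'''=(q/3-3J^2r^{-4})r'$. Thus $R=\rho'r'-\rho r''$ satisfies $R'=\frac23q\rho r'$.

Follow $\rho$ backwards from $\ell$. Suppose that $R\le0$ at some point of $(x_-,\ell]$, reached while $\rho>0$. From then on $R<0$ and $\rho/r'$ increases, so $\rho$ stays positive. Moreover $\rho(x_-)=-R(x_-)/r''(x_-)>0$. It therefore suffices to find such a point.

Use the variable $s=r^{-1/3}$, which increases from $1$. Then $r''=J^2s^9-s$, and
$$r'^2=E(s):=r_\ell'^2+3(1-s^{-2})-J^2(s^6-1).$$
The function $E$ is concave. By (3.3), $E(1.4)>1$ and $E(1.9)>0$, so the range $1\le s\le1.9$ lies within $(x_-,\ell]$. Put $\zeta=\rho'/\rho$ and $h=R/\rho=\zeta r'-r''$. Then
$$\frac{d\zeta}{ds}=-\frac3{r'}\big(1-3J^2s^8-\zeta^2s^{-4}\big),\qquad\frac{dh}{ds}=-2+\frac{3h\zeta}{s^4r'}.\tag{3.4}$$
Assume, for a contradiction, that $h>0$ as long as $\rho>0$ and $s\le1.9$. A zero of $\rho$ would force $\zeta,h\to+\infty$, which the following upper bounds exclude.

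(a) *The function $\zeta$ vanishes at some $s_1\le1.1$.* Initially $0<\zeta<0.41$. While $s\le1.1$ and $0\le\zeta\le0.41$, the bracket in (3.4) exceeds $0.55$. Since $E(s)\le r_\ell'^2+6(s-1)$, we have $3\int_1^{1.1}ds/r'\ge0.77-r'_\ell$. If $\zeta$ had no zero, its value at $1.1$ would be at most
$$\frac{\cos^2\theta}\ell-0.55(0.77-r'_\ell)\le\frac1\ell-0.42<0.$$

(b) *At $s=1.4$ we have $h<0.5$.* Let $L$ be the line of slope $-2$ that agrees with the concave function $-r''=s-J^2s^9$ at $s_1$. Then
$$L(1.4)<0.5<1.4-0.043\cdot1.4^9,$$
so $L<-r''$ on $(s_1,1.4]$. Just after $s_1$ we have $\zeta<0$. While $\zeta\le0$, (3.4) gives $h\le L<-r''$, so $\zeta$ cannot return to zero. Hence $h\le L$ up to $s=1.4$.

(c) *On $[1.4,1.9)$ we have $h<d:=1.9-s$.* Concavity gives $E\ge2d$ and $E\ge-d\,E'(s)=6d\,r''/s^4$. At a point where $h=d$, therefore,
$$\frac{dh}{ds}=-2+\frac{3d(d+r'')}{s^4E}\le-2+\frac{3d}{2s^4}+\frac12<-1.$$
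So $h$ cannot reach $d$ from below.

It follows that $h\le0$ at $s=1.9$, the desired contradiction. □

Let $S$ be a bounded plane domain of area $1$, with its centroid at the origin. Take its principal axes as coordinate axes, and let $\iota_1,\iota_2$ be its second moments. A column with sections $\operatorname{diag}(b_1(x),b_2(x))S$ has volume $\int b_1b_2$. In the Euler–Bernoulli model with unit Young's modulus, its buckling load is
$$\min\Big\{\iota_1\Lambda\big(1/(b_1^3b_2)\big),\ \iota_2\Lambda\big(1/(b_1b_2^3)\big)\Big\}.\tag{3.5}$$
Similar, similarly oriented sections correspond to $b_1=b_2=\sqrt\sigma$. The case of interest is $\iota_1=\iota_2$, as for the disc, the square and the equilateral triangle.

**Theorem 3.1.** There are smooth positive functions $b_1,b_2$, arbitrarily close to $\sqrt{\sigma_*}$ in the uniform norm, such that $\int b_1b_2=V$ and
$$\Lambda\big(1/(b_1^3b_2)\big)=\Lambda\big(1/(b_1b_2^3)\big)>\lambda(\sigma_*).$$
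Thus, for every $S$, the load (3.5) exceeds that of every clamped-clamped column of the same length and volume with sections $\sqrt{\sigma}\,S$, where $\sigma\ge0$ is bounded. In particular, a column with elliptical sections is stronger than every bounded column with circular sections.

**Proof.** By scaling we may use the orbit of Lemma 3.1, for which $q=\sigma_*^{-2}$, $qr^2=\sigma_*$ and $\Lambda(q)=1$. Regard the solution $a$ of (3.2) as an odd function of $x$. Then
$$\int qa\,m_im_j=0\qquad(i,j=1,2).\tag{3.6}$$
For $i=j$ this follows from parity. For $i\ne j$ the integral is a constant multiple of
$$\kappa\int_0^{\pi+\theta}wa\sin2\chi\,d\chi=\big[\dot a\sin2\chi-2a\cos2\chi\big]_0^{\pi+\theta}=0.$$
Choose $f$ with $\dot f=-2a$ and put $\xi=aM+fM^\perp$. Direct differentiation gives
$$\xi''+q\xi=\frac{J^2}{r^4}\big[(\ddot a-2\dot f)M+(\ddot f+2\dot a)M^\perp\big]=\kappa qaM.\tag{3.7}$$

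Let $\Pi(q)\in SL_2(\mathbb R)$ be the transfer matrix of $m''+qm=0$ from $-\ell$ to $\ell$. By variation of constants, its derivative in a direction $\hat q$ vanishes exactly when all $\int\hat q\,m_im_j$ vanish. The functions $m_1^2,m_1m_2,m_2^2$ span a three-dimensional space $\mathcal G$, so this derivative is invertible on $q\mathcal G$. By (3.6) and the implicit function theorem, there are $g_\varepsilon=\varepsilon^2g+O(\varepsilon^3)$ in $\mathcal G$ such that
$$q_\varepsilon=q\exp(\varepsilon a+g_\varepsilon)\qquad\text{satisfies}\qquad\Pi(q_\varepsilon)=\Pi(q).$$
Thus $1$ remains a double eigenvalue. The third eigenvalue stays above $1$ for small $\varepsilon$, so $\Lambda(q_\varepsilon)=1$.

Let $M_\varepsilon=M+\varepsilon M_1+O(\varepsilon^2)$ solve $M_\varepsilon''+q_\varepsilon M_\varepsilon=0$ with the same Cauchy data as $M$ at $-\ell$, and hence also at $\ell$. Green's formula gives
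$$\int(q_\varepsilon-q)\,M\cdot M_\varepsilon=0.$$
By (3.7), $M_1=-\xi/\kappa+CM$ for a constant matrix $C$. Taking the coefficient of $\varepsilon^2$ and using (3.6), we find
$$\int\sigma_*g=\Big(\frac1\kappa-\frac12\Big)\int\sigma_*a^2>0.$$

Now define $b_1,b_2$ by $b_1^3b_2=1/q_\varepsilon$ and $b_1b_2^3=1/q_{-\varepsilon}$. Both values of $\Lambda$ equal $1$, while
$$\int b_1b_2=\int(q_\varepsilon q_{-\varepsilon})^{-1/4}=V-\frac{\varepsilon^2}2\int\sigma_*g+O(\varepsilon^3)<V$$
for small $\varepsilon\ne0$. Enlarging all sections by a common factor restores the volume and strictly raises both loads. □

**Remark 3.1.** No such gain is possible with hinged ends. There $1/\Lambda(q)=\max_{m\in\mathcal S}\int qm^2$, so the Cauchy–Schwarz inequality gives $\Lambda(\sqrt{q_1q_2})\ge\min\{\Lambda(q_1),\Lambda(q_2)\}$. When $\iota_1=\iota_2$, replacing both $b_i$ by $\sqrt{b_1b_2}$ therefore never weakens a hinged column.

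**Remark 3.2.** Theorem 3.1 does not identify the strongest clamped column with variable section shape, nor does it estimate the largest possible gain.
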